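# Robust linear optimization with ellipsoidal uncertainty in $\tilde\Theta(m+\sqrt m/\epsilon)$ constraint evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Postek and Shtern (2021) showed that a robust problem with $m$ biaffine constraints can be solved to accuracy $\epsilon$ in $O(1/\epsilon)$ first-order iterations, each of which evaluates every constraint. Smoothing combined with ball acceleration lowers the total to $\tilde O(m\epsilon^{-2/3}+\sqrt m/\epsilon)$ evaluations, which is optimal if the smoothed constraints are treated as black boxes. We give a randomized algorithm that needs $\tilde O(\nu+\sqrt m/\epsilon)$ evaluations, where $\nu$ is the sum of the barrier parameters of the lifted uncertainty sets. For ellipsoids of any dimension the bound is $\tilde O(m+\sqrt m/\epsilon)$, so polylogarithmically many passes over the constraints suffice when $m\ge\epsilon^{-2}$. No Slater point is needed. For ellipsoids we also prove that every randomized algorithm needs $\Omega(m+\sqrt m/\epsilon)$ evaluations, and every deterministic algorithm needs $\Omega(m/\epsilon)$.

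## 1. Introduction

Robust optimization (RO) looks for the best decision that is feasible for every parameter value in an uncertainty set. With decision $x$ and uncertainty sets $Z^i$, the problem is

$$
\mathrm{OPT}=\min_{x\in X}\ c^\top x\quad\text{s.t.}\quad f_i(x):=\max_{z\in Z^i}g_i(x,z)\le0,\quad i\in[m].\tag{1}
$$

We study the case where each $g_i$ is affine in $x$ and affine in $z$. Its best-known instance is linear optimization with ellipsoidal uncertainty. The main expense of a first-order method is then multiplication by the $m$ constraint matrices, so we count these multiplications separately for each constraint.

**Standard methods.** One can dualize the inner maxima (Ben-Tal et al. 2009) or generate worst-case scenarios one at a time (Mutapcic and Boyd 2009). Both approaches can produce large subproblems. Ben-Tal et al. (2015) and Ho-Nguyen and Kılınç-Karzan (2018) avoid this growth through online learning, with about $\epsilon^{-2}$ iterations.

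**Faster first-order approaches.** Postek and Shtern (2021) lift each uncertainty set to a cone, on which the Lagrangian is convex-concave. Their Theorem 2 gives $O(1/\epsilon)$ iterations for biaffine constraints under Slater's condition. Yao et al. (2023) obtain this rate for smooth convex-concave constraints, and Thilakasiri and Boob (2026) extend it to variational inequalities. These methods evaluate all $m$ constraints at each iteration.

The best published count that we know of comes from Carmon et al. (2021). They minimize the maximum of $m$ convex, Lipschitz, $O(1/\epsilon)$-smooth functions with $\tilde O(m\epsilon^{-2/3}+\sqrt m/\epsilon)$ evaluations, and give a matching lower bound for that class. The smoothing of Nesterov (2005) puts our functions $f_i$ in their class. However large $m$ is, this approach makes about $\epsilon^{-2/3}$ passes over the constraints.

**Research questions.**

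1. *Can the biaffine structure be used to go below $\epsilon^{-2/3}$ passes?*
2. *How many evaluations are necessary for ellipsoidal uncertainty, with and without randomization?*

**Contribution.** Theorem 1 solves (1) with $\tilde O(\nu+\sqrt m/\epsilon)$ evaluations. Here $\nu=2m$ for ellipsoids, and $\nu=O(m)$ if each $Z^i$ is an intersection of boundedly many ellipsoids and halfspaces. Theorem 2 shows that the bound for ellipsoids is optimal up to logarithms, and that randomization is necessary.

*Table 1. Constraint evaluations, omitting logarithms and scale parameters.*

| Method | Evaluations |
|---|---|
| Postek and Shtern (2021), Yao et al. (2023), Thilakasiri and Boob (2026) | $m/\epsilon$ |
| Smoothing and Carmon et al. (2021), for minimizing $\max_i f_i$ | $m\epsilon^{-2/3}+\sqrt m/\epsilon$ |
| Theorem 1, general sets | $\nu+\sqrt m/\epsilon$ |
| Theorem 1, ellipsoids | $m+\sqrt m/\epsilon$ |
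| Theorem 2, randomized lower bound for ellipsoids | $m+\sqrt m/\epsilon$ |
| Theorem 2, deterministic lower bound for ellipsoids | $m/\epsilon$ |

We work with the lifted Lagrangian of Postek and Shtern and put a barrier on each cone. The gain from updating one dual block can then be measured by the Euclidean norm of an affine function of $x$. A few random projections estimate this norm as $x$ moves. We can therefore find a constraint worth evaluating without evaluating the others.

Several ingredients come from earlier work:

- The outer loop is a Bregman proximal method of multipliers (Eckstein 1993). The inner loop is a form of dual coordinate ascent (Shalev-Shwartz and Zhang 2013).
- The regularizer uses dilation (Hoda et al. 2010). Adding a small barrier to an entropy appears in Bubeck et al. (2018).
- Eldar and Needell (2011) use random projections to select Kaczmarz steps. Van den Brand et al. (2020) and Carmon et al. (2024) use sketches to track changing constraint values.
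- Renewing a sketch once it has affected the run follows Ben-Eliezer et al. (2020).

**Paper structure.** Section 2 gives the setting, and Section 3 gives the algorithm and the two theorems. Section 4 proves the upper bound and Section 5 the lower bounds. Section 6 concludes. Auxiliary proofs are in the Appendix.

**Notation.** We write $[m]=\{1,\dots,m\}$. Unmarked norms are Euclidean or spectral, and $P_X$ is the projection onto $X$. The Bregman divergence of $h$ is $D_h(v,u)=h(v)-h(u)-\langle\nabla h(u),v-u\rangle$. Constants in $O(\cdot)$ are absolute, and a tilde hides logarithmic factors.

## 2. Problem setting and assumptions

### 2.1. Introduction

We write the constraints as

$$
g_i(x,z)=\langle (z,1),M_i(x)\rangle,\qquad M_i(x)=Q_i^\top x+q_i,\qquad Q_i\in\mathbb R^{n\times(d_i+1)}.
$$

A constraint without uncertainty has $d_i=0$. A system $Ax=b$ is the single constraint $\max_{\|z\|\le1}z^\top(Ax-b)\le0$.

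**Assumption 1.** Problem (1) is feasible. The sets $X\subset\mathbb R^n$ and $Z^i\subset\mathbb R^{d_i}$ are closed convex subsets of the unit balls, and each $Z^i$ has nonempty interior. Moreover, $\|c\|,\|Q_i\|,\|q_i\|\le1$.

The norm bounds fix the units, and they imply $|g_i|\le3$ on $X\times Z^i$. If $X$ has radius $R$ and the data are not normalized, replace $\epsilon$ in our bounds by $\epsilon/\max_i\{R\|c\|,R\|Q_i\|,\|q_i\|\}$. An unbounded $X$ can be intersected with a ball known to contain an optimal solution.

An algorithm knows $c$, $X$ and the sets $Z^i$. In one **evaluation**, it chooses an index $i$ and vectors $x,u$, and receives $M_i(x)$ and $Q_iu$. An **$\epsilon$-solution** is a point $x\in X$ with

$$
c^\top x\le\mathrm{OPT}+\epsilon,\qquad \max_i f_i(x)\le\epsilon .
$$

The lifted uncertainty sets are the cones $U^i=\{(\lambda z,\lambda):z\in Z^i,\ \lambda\ge0\}$.

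**Assumption 2.** For each $i$ we are given a self-concordant barrier $B_i$ for $U^i$ with $B_i(tu)=B_i(u)-\nu_i\log t$ for all $t>0$.

Such barriers always exist, and $\nu_i\ge1$ (Nesterov and Nemirovskii 1994). We set $\nu=\sum_i\nu_i\ge m$.

**Example 1.** Write $u=(\tilde z,\lambda)$. The ellipsoid $\{\|Ez-b\|\le1\}$ has the barrier $-\log(\lambda^2-\|E\tilde z-\lambda b\|^2)$, with parameter $2$ in every dimension. A halfspace contributes parameter $1$, and parameters add under intersection.

Let $z_i^0$ minimize $B_i(\cdot,1)$, and shift $B_i$ so that $B_i(z_i^0,1)=0$. This needs no evaluations.

We use the following standard facts (Nesterov and Nemirovskii 1994, Chapter 2; Nesterov 2004, Section 4.1). Here $B=B_i$, $U=U^i$, $u\in\operatorname{int}U$, and $\|h\|_u^2=h^\top\nabla^2B(u)h$.

- **(B1)** If $t=\|h\|_u<1$, then $u+h\in\operatorname{int}U$ and $D_B(u+h,u)\le-t-\log(1-t)$. The right side is at most $t^2$ for $t\le1/2$.
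- **(B2)** If $v\in\operatorname{int}U$ and $t=\|v-u\|_u$, then $D_B(v,u)\ge t-\log(1+t)$.
- **(B3)** If $v\in U$, then $B(u+v)\le B(u)$.

### 2.2. Conversion to regularized saddle point problems

We first look for $x\in X$ with $\max_i f_i(x)\le\epsilon$. The objective is restored in Section 4.4. Write $u=(u_1,\dots,u_m)$ with $u_i=(\lambda_iz_i,\lambda_i)\in U^i$, and $M=(M_1,\dots,M_m)$. Every feasible $x^*$ satisfies

$$
\langle u,M(x^*)\rangle=\sum_i\lambda_ig_i(x^*,z_i)\le0 .\tag{2}
$$

Put $\eta=\sqrt m$ and $\omega=1/\nu$. Let $K$ be the least positive integer such that

$$
3\ell\le\epsilon\eta K,\qquad\text{where }\ \ell=10+\log(m\eta K).
$$

For $\epsilon\le1/2$ we have $\ell=O(\log(m/\epsilon))$ and $K=O(1+\log(m/\epsilon)/(\epsilon\sqrt m))$.

On the interiors of the cones define the convex functions

$$
\varphi(\lambda z,\lambda)=\lambda\log(m\lambda)-\lambda+\tfrac12\lambda\|z\|^2,\qquad r_i=\omega B_i+\varphi,\qquad r(u)=\sum_ir_i(u_i).
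$$

Let $r^*(p)=\sup_u\{\langle u,p\rangle-r(u)\}$, which is finite for every $p$. The starting point $u^0$ has blocks $u_i^0=\lambda_0(z_i^0,1)$, where $\lambda_0=1/(m\eta K)$.

The next proposition reduces our task to keeping $r^*$ bounded.

**Proposition 1.** Let $p=\eta\sum_{j=1}^kM(x^j)$, where $0\le k\le K$ and $x^j\in X$.

(i) We have $r^*(0)\le3$ and $\langle u^0,p\rangle-r(u^0)\ge7-\ell$.

(ii) If $k=K$ and $r^*(p)\le6$, then $\bar x=\frac1K\sum_jx^j$ satisfies $\max_if_i(\bar x)\le\epsilon$.

The algorithm has $K$ rounds. Round $k$ starts from $x^{k-1}$ and $p^{k-1}=\eta\sum_{j=1}^{k-1}M(x^j)$, and approximately maximizes the concave function

$$
\Psi_k(u)=\min_{x\in X}\Big\{\langle u,p^{k-1}+\eta M(x)\rangle+\tfrac12\|x-x^{k-1}\|^2\Big\}-r(u).\tag{3}
$$

Within this round we write

$$
x(u)=P_X\Big(x^{k-1}-\eta\sum_iQ_iu_i\Big),\qquad p(u)=p^{k-1}+\eta M(x(u)),
$$

so that $x(u)$ is the minimizer in (3). Substituting $x(u)$ into the definition of $\Psi_k(v)$ gives

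$$
\sup_v\Psi_k(v)-\Psi_k(u)\le\Gamma(u):=r^*(p(u))+r(u)-\langle u,p(u)\rangle .\tag{4}
$$

## 3. An algorithm for the saddle point formulation

### 3.1. Sketched Block Newton algorithm

For block $i$, define a gradient, a metric and a squared decrement:

$$
G_i=p_i(u)-\nabla r_i(u_i),\qquad H_i=\omega\nabla^2B_i(u_i)+\kappa_iI,\qquad \rho_i=G_i^\top H_i^{-1}G_i,
$$

where $\kappa_i=m+1/(\lambda_i+\omega)$. The matrix $H_i$ depends only on $u_i$.

Computing all the $\rho_i$ would cost $m$ evaluations, so we estimate them. To **sketch** block $i$, draw an $s\times(d_i+1)$ matrix $S_i$ with independent $N(0,1/s)$ entries. Store $W_i=S_iH_i^{-1/2}$ and $W_iQ_i^\top$, which costs $s$ evaluations. Until $u_i$ changes, the estimate

$$
\hat\rho_i=\|W_iG_i\|^2=\big\|W_i\big(p_i^{k-1}+\eta q_i-\nabla r_i(u_i)\big)+\eta(W_iQ_i^\top)x(u)\big\|^2\tag{5}
$$

needs no further evaluations.

For a failure probability $\beta$, set

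$$
\theta=\frac1{65\nu\ell K},\qquad T=\Big\lceil10^4\ell\Big(\nu+mK\log\frac{2000\ell}\theta\Big)\Big\rceil,\qquad s=\Big\lceil11\log\frac{2m(T+1)(T+K)}\beta\Big\rceil .
$$

> **SBN: Sketched Block Newton algorithm**
>
> **Input:** $\epsilon,\beta\in(0,1/2]$.
>
> **Initialization.** Choose $x^0\in X$. Set $p^0=0$ and $u=u^0$. For every $i$, obtain $q_i=M_i(0)$ and $Q_iu_i^0$, and sketch block $i$.
>
> **Round $k=1,\dots,K$:**
>
> 1. *Inspection.* Compute $x(u)$ and all the estimates (5). Let $i$ be the smallest index that maximizes $\hat\rho_i$.
> 2. *Step, if $\hat\rho_i>\theta/2$.* If $T$ steps have already been made in total, stop and report failure. Otherwise compute $G_i$ and $\rho_i$ exactly, and set
> $$u_i\leftarrow u_i+\tfrac1{14}\min\{1,\sqrt{\omega/\rho_i}\}\,H_i^{-1}G_i .$$
> Update $Q_iu_i$, sketch block $i$ afresh, and return to 1.
> 3. *End of round, if $\hat\rho_i\le\theta/2$.* Set $x^k=x(u)$ and $p^k=p(u)$. Keep $u$ and the sketches for the next round.
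>
> **Output.** Return $\bar x=\frac1K\sum_{k=1}^Kx^k$ if $\max_if_i(\bar x)\le\epsilon$. Otherwise report failure.

The last test needs no evaluations, because $M(\bar x)=p^K/(\eta K)$.

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $\epsilon,\beta\in(0,1/2]$. SBN, with bisection on the objective value, returns an $\epsilon$-solution of (1) with probability at least $1-\beta$. On every run it makes

$$
O\Big(\Big(\nu+\frac{\sqrt m}\epsilon\Big)\log^5\frac{\nu}{\epsilon\beta}\Big)
$$

evaluations. For ellipsoidal uncertainty this is $\tilde O(m+\sqrt m/\epsilon)$, independently of $n$ and the $d_i$.

**Theorem 2.** Let $0<\epsilon\le1/3$. Consider instances that satisfy Assumption 1 and in which $X$ and all $Z^i$ are unit Euclidean balls, of unrestricted dimension.

(i) For every randomized algorithm that makes at most $(m+\sqrt m/\epsilon)/3000$ evaluations, there is an instance on which it finds an $\epsilon$-solution with probability at most $3/5$.

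(ii) If $m\ge2$, every deterministic algorithm that makes at most $m/(18\epsilon)$ evaluations fails on some instance.

**Remark 1.** Postek and Shtern bound the sum of the violations and the absolute objective error. Theorem 1 with accuracy $\epsilon/m$ bounds that sum by $\epsilon$. If optimal multipliers $\lambda^*$ exist, as they do in their setting, every $\epsilon$-solution also satisfies $c^\top x\ge\mathrm{OPT}-\epsilon\|\lambda^*\|_1$.

### 3.2. Numerical implementation

An inspection takes one projection onto $X$ and $O(smn)$ arithmetic operations. No projection onto a lifted set is needed. If $Z^i$ is a ball, $H_i$ is a multiple of the identity plus a matrix of rank at most two. Applying $H_i^{-1}$ or $H_i^{-1/2}$ then takes $O(d_i)$ operations.

For balls of dimension $d$ and dense matrices, the total work apart from projections onto $X$ is

$$
\tilde O\big((m+\sqrt m/\epsilon)\,n(d+m)\big).
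$$

This is nearly linear in the input size $mnd$ when $d\ge m\ge\epsilon^{-2}$. When $d$ is much smaller than $m$, the inspections dominate the arithmetic.

## 4. Convergence results

### 4.1. A single step

The first two lemmas show that a large decrement gives progress, and that small decrements give a small gap.

**Lemma 1.** A step on block $i$ keeps $u_i$ in $\operatorname{int}U^i$ and increases $\Psi_k$ by at least $\min\{\rho_i,\omega\}/28$.

**Lemma 2.** If $\rho_i\le\omega/4$ for every $i$, then $\Gamma(u)\le\sum_i(5+4m\lambda_i)\rho_i$.

### 4.2. Accounting across rounds

We next bound the ascent in all rounds together. This is why $\nu$ is not multiplied by $K$ in Theorem 1.

**Lemma 3.** Suppose that the constraints have a feasible point $x^*\in X$. Consider any moment of the run such that every completed round has ended with $\Gamma(u)\le1/K$. Then:

(i) $r^*(p^k)\le6$ for every completed round $k$;

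(ii) the increases produced by all steps so far add up to at most $3\ell$;

(iii) the current point satisfies $\sum_i\lambda_i\le16\ell$.

*Proof.* Write $R_k=r^*(p^k)$ and $\Delta_k=x^k-x^{k-1}$. The minimization in (3) is $1$-strongly convex. Together with (2) and the definition of $r^*$, this gives, for every $u$,

$$
\Psi_k(u)+\tfrac12\|x^*-x(u)\|^2\le R_{k-1}+\tfrac12\|x^*-x^{k-1}\|^2.\tag{6}
$$

**Proof of (i).** Let $u^k$ be the final point of round $k$. Then

$$
R_k+\tfrac12\|\Delta_k\|^2=\Psi_k(u^k)+\Gamma(u^k).
$$

Apply (6) and sum over the rounds. Since $R_0\le3$ and $\|x^*-x^0\|\le2$,

$$
R_k+\tfrac12\sum_{j\le k}\|\Delta_j\|^2\le3+2+1=6 .
$$

This proves (i). Proposition 1(i) gives $R_k\ge7-\ell$, so we also have

$$
\sum_{j\le k}\|\Delta_j\|^2\le2\ell-2.\tag{7}
$$

**Proof of (ii).** Put $V_k=\Psi_k-R_{k-1}$. By (6), $V_k\le2$ everywhere. By Proposition 1(i), $V_1(u^0)\ge4-\ell$. Steps increase $V_k$, so it remains to bound the decrease between rounds.

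Let $a=\eta\langle u^k,M(x^k)\rangle$. The definition of $R_{k-1}$ gives

$$
V_k(u^k)\le a+\tfrac12\|\Delta_k\|^2 .
$$

The optimality condition for $x^k$ gives, for all $x\in X$,

$$
\eta\langle u^k,M(x)\rangle+\tfrac12\|x-x^k\|^2\ge a-\langle\Delta_k,x-x^k\rangle+\tfrac12\|x-x^k\|^2\ge a-\tfrac12\|\Delta_k\|^2 .
$$

By hypothesis, $\langle u^k,p^k\rangle-r(u^k)\ge R_k-1/K$. Therefore

$$
V_{k+1}(u^k)\ge a-\tfrac12\|\Delta_k\|^2-\tfrac1K\ge V_k(u^k)-\|\Delta_k\|^2-\tfrac1K .
$$

By (7), the decreases add up to at most $2\ell-1$. Hence the increases add up to at most $2-(4-\ell)+(2\ell-1)\le3\ell$. The current point also satisfies $V_k(u)\ge5-3\ell$.

**Proof of (iii).** The function $V_k(u)+\sum_i\lambda_i\log\lambda_i$ is concave. Between $\lambda_0$ and $\lambda_i$, the second derivative of $t\log t$ is at least $1/(\lambda_i+\lambda_0)$. Comparing $u$ and $u^0$ with their midpoint gives

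$$
V_k(u)+V_k(u^0)+\sum_i\frac{(\lambda_i-\lambda_0)^2}{4(\lambda_i+\lambda_0)}\le2V_k\Big(\frac{u+u^0}2\Big)\le4 .
$$

Part (i) and Proposition 1(i) give $V_k(u^0)\ge1-\ell$. The $i$-th summand is at least $(\lambda_i-3\lambda_0)/4$, and $m\lambda_0\le1$. Thus $(\sum_i\lambda_i-3)/4\le4\ell-2$. ∎

### 4.3. Accuracy of the sketches

The iterates depend on the sketches, so concentration for a fixed vector does not apply directly.

**Lemma 4.** With probability at least $1-\beta$, we have $\rho_i/2\le\hat\rho_i\le2\rho_i$ for all $i$ at all inspections.

*Proof.* Draw independent matrices $S_{i,j}$ in advance, for $i\in[m]$ and $0\le j\le T$. Block $i$ uses $S_{i,j}$ after it has received $j$ steps.

Fix $(i,j)$. Consider a modified run that sets $\hat\rho_i=0$ whenever $S_{i,j}$ is in use. This run does not depend on $S_{i,j}$.

Suppose the two runs reach an inspection in the same state, with $S_{i,j}$ in use. If the true run calls for a step on another block, so does the modified run, on the same block. If the true run ends the round, so does the modified run. In the remaining case the true run discards $S_{i,j}$ or stops. Hence every vector $H_i^{-1/2}G_i$ to which the true run applies $S_{i,j}$ also occurs at an inspection of the modified run.

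The modified run has at most $T+K$ inspections, and its vectors are independent of $S_{i,j}$. For each nonzero such vector $y$, the ratio $\|S_{i,j}y\|^2/\|y\|^2$ has law $\chi_s^2/s$. By the Chernoff bound, it lies outside $[1/2,2]$ with probability at most $2e^{-s/11}$. A union bound over the inspections and the $m(T+1)$ matrices completes the proof. ∎

### 4.4. Proof of Theorem 1

**SBN succeeds on a feasible system.** Assume the event of Lemma 4, and put $\rho=\max_i\rho_i$. While the hypothesis of Lemma 3 holds, Lemmas 2 and 3(iii) give

$$
\rho\le\omega/4\quad\Longrightarrow\quad\Gamma(u)\le m(5+64\ell)\rho\le65m\ell\rho .\tag{8}
$$

A round ends only when $\rho\le\theta\le\omega/4$, and then (8) gives $\Gamma(u)\le1/K$. By induction on the rounds, the hypothesis of Lemma 3 holds throughout.

At every step, the selected block has $\rho_i\ge\rho/4$ and $\rho_i\ge\theta/4$. Call the step *long* if $\rho>\omega/4$, and *short* otherwise.

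By Lemma 1, a long step gains at least $\omega/448$. By Lemma 3(ii), the whole run has at most $1344\nu\ell$ long steps.

Within round $k$, the error $E=\sup\Psi_k-\Psi_k(u)$ never increases. Before a short step, (4) and (8) give $E\le65m\ell\rho\le17\ell$. By Lemma 1, the step gains at least

$$
\frac{\max\{\rho,\theta\}}{112}\ge\max\Big\{\frac E{7280m\ell},\frac\theta{112}\Big\}.
$$

So each short step starts with $\theta/112\le E\le17\ell$ and multiplies $E$ by at most $1-1/(7280m\ell)$. A round therefore has at most $1+7280m\ell\log(1904\ell/\theta)$ short steps.

These counts add up to less than $T$, so all $K$ rounds are completed. Lemma 3(i) and Proposition 1(ii) show that the final test succeeds.

**Cost of one run.** Initialization costs $m(s+1)$ evaluations, each step costs $s+2$, and each end of round costs $m$. Put $\mathcal L=\log(\nu/(\epsilon\beta))$. The quantities $s$, $\ell$ and $\log(\ell/\theta)$ are all $O(\mathcal L)$. Whether or not the system is feasible, the cost is

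$$
O(sT)=O(\nu\mathcal L^2+mK\mathcal L^3)=O\big((\nu+\sqrt m/\epsilon)\mathcal L^4\big).
$$

**The objective.** For $\tau\in[-1,1]$, add the constraint $c^\top x-\tau\le0$. Its cone is $\mathbb R_+$, with barrier $-\log\lambda$, so $m$ and $\nu$ each increase by one. Let $J=\lceil\log_2(4/\epsilon)\rceil$. We run SBN with accuracy $\epsilon/2$ and failure probability $\beta/(J+1)$.

Run it first at $\tau=1$, and then bisect $[\tau_-,\tau_+]=[-1,1]$ a total of $J$ times. If the run at the midpoint returns a point, store that point and move $\tau_+$ to the midpoint. Otherwise move $\tau_-$ there.

With probability at least $1-\beta$, no run fails on a feasible system. In that case $\tau_-\le\mathrm{OPT}$ throughout. The last stored point satisfies $\max_if_i(x)\le\epsilon/2$ and

$$
c^\top x\le\tau_++\epsilon/2\le\tau_-+\epsilon\le\mathrm{OPT}+\epsilon .\qquad∎
$$

## 5. Lower bounds

All instances in this section have $c=0$.

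### 5.1. Randomized algorithms

The randomized lower bounds of Woodworth and Srebro (2016) and Carmon et al. (2021) hide information in flat regions of nonlinear functions. Biaffine functions have no such regions. We use a tree whose edges carry random rotations, with the edges at every depth divided equally among the constraints. Independent rotations of the layers of a chain are also used by Podlipnova et al. (2026), who give earlier references.

The following lemma says that the rotations along a path must be applied in order.

**Lemma 5.** Let $O_1,\dots,O_k$ be independent Haar-distributed orthogonal $d\times d$ matrices. Let $v_0$ be a fixed unit vector and $v_j=O_jv_{j-1}$. A deterministic procedure adaptively requests at most $J<d$ products of the form $O_jy$ or $O_j^\top y$, and outputs $\hat y$ with $\|\hat y\|\le1$.

Put $\tau_0=0$. Let $\tau_j$ be the position of the first product after $\tau_{j-1}$ that involves $O_j$, with $\tau_j=\infty$ if there is none. Then

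$$
\mathbb E\big[\langle\hat y,v_k\rangle^2\mathbf 1\{\tau_k=\infty\}\big]\le\frac{C(k,J)}{d-J},
$$

where $C(k,J)$ depends only on $k$ and $J$.

*Proof of Theorem 2(i).* Let $N$ be the evaluation budget. It suffices to give a distribution of instances on which the success probability is at most $3/5$.

**Case $\epsilon\sqrt m>1/16$.** Here $N\le m/10$. Take $X=[-1,1]$. Let all constraints be zero except $g_{i^*}(x,z)=\frac12+\sigma x$, where $i^*\in[m]$ and $\sigma\in\{\pm1\}$ are uniform and independent. An $\epsilon$-solution must have sign $-\sigma$.

The run in which all answers are zero is independent of $(i^*,\sigma)$. It evaluates constraint $i^*$ with probability at most $1/10$, and its output has the right sign with probability at most $1/2$. It agrees with the true run unless it evaluates $i^*$. So the success probability is at most $3/5$.

**Case $\epsilon\sqrt m\le1/16$.** Put $D=\lfloor1/(8\epsilon\sqrt m)\rfloor\ge2$ and $k=D-1$. Then $k\ge1/(24\epsilon\sqrt m)$ and $N\le km/100$.

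The decision $x$ has a block $x_w\in\mathbb R^d$ for each word $w$ of length at most $k$ over the alphabet $[m]$. Each nonempty word has an independent Haar matrix $O_w$. Fix a unit vector $v_\emptyset$, and set $v_{wi}=O_{wi}v_w$.

Let $A_i(x)$ be the vector formed by the residuals

$$
x_{wi}-m^{-1/2}O_{wi}x_w,\qquad |w|<k .
$$

For $i=1$, also include the root residual $x_\emptyset-D^{-1/2}v_\emptyset$. Set $g_i(x,z)=\frac12\langle z,A_i(x)\rangle$, so that $f_i=\frac12\|A_i(\cdot)\|$.

The linear part of $A_i$ has norm at most $2$. The point with blocks $D^{-1/2}m^{-|w|/2}v_w$ has norm one and makes all residuals zero. Thus Assumption 1 holds.

For the output $x$ of the algorithm, define

$$
a_{-1}=D^{-1/2},\qquad a_j=m^{-j/2}\sum_{|w|=j}\langle v_w,x_w\rangle\quad(0\le j\le k).
$$

The difference $a_j-a_{j-1}$ is the inner product of the residuals at depth $j$ with the unit vector $(m^{-j/2}v_w)_{|w|=j}$. By the Cauchy–Schwarz inequality,

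$$
D^{-1/2}-a_k\le\sqrt D\Big(\sum_i\|A_i(x)\|^2\Big)^{1/2}\le2\sqrt{Dm}\,\max_if_i(x).\tag{9}
$$

Call a word of length $k$ *reached* if it is a subsequence of the sequence of evaluated indices. The number of reached words is at most

$$
\binom Nk\le(eN/k)^k\le(m/36)^k .
$$

Since $\|x\|\le1$, they contribute at most $6^{-k}\le1/(4\sqrt D)$ to $a_k$.

Now fix a word $w$ of length $k$. Condition on the algorithm's random seed and on all matrices off the path to $w$. Each evaluation can be simulated by at most $2k$ products with the matrices on this path. Perform these products in decreasing order of depth.

If $\tau_k<\infty$ in Lemma 5, this ordering forces $\tau_1,\dots,\tau_k$ to belong to distinct evaluations. Their indices spell $w$, so $w$ is reached. Lemma 5 with $J=2kN$ therefore gives

$$
\mathbb E\big[\langle v_w,x_w\rangle^2\mathbf 1\{w\text{ is not reached}\}\big]\le\frac{C(k,J)}{d-J}.
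$$

There are $m^k$ words, a number that does not depend on $d$. For large $d$, Markov's inequality shows that the unreached words contribute at most $1/(4\sqrt D)$ to $a_k$ with probability at least $9/10$. On this event, (9) gives

$$
\max_if_i(x)\ge\frac1{4D\sqrt m}\ge2\epsilon .\qquad∎
$$

### 5.2. Deterministic algorithms

We adapt the resisting oracle of Woodworth and Srebro (2016).

*Proof of Theorem 2(ii).* Put $D=\lfloor1/(3\epsilon)\rfloor$. Since $D\lfloor m/2\rfloor\ge m/(18\epsilon)$, we may pad the run to $D$ stages of $\lfloor m/2\rfloor$ evaluations each. Let $I_j$ be the set of constraints not evaluated in stage $j$, so $|I_j|\ge m/2$.

In a sufficiently large dimension, we construct orthonormal families $v_1,\dots,v_D$ and $y_1,\dots,y_D$, and set

$$
g_i(x,z)=\tfrac12\sum_{j:\,i\in I_j}\langle y_j,z\rangle(a_{j-1}-a_j),\qquad a_0=D^{-1/2},\quad a_j=\langle v_j,x\rangle .
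$$

During stage $j$, answer using only the terms with index less than $j$. After the stage, choose $v_j$ orthogonal to all vectors $x$ submitted so far. Choose $y_j$ orthogonal to the $\tilde z$-parts of all vectors $u=(\tilde z,\lambda)$ submitted so far. Choose $v_D$ orthogonal to the output as well.

The answers agree with the final instance. Indeed, a constraint evaluated in stage $j$ has no term $j$, and its later terms contribute zero to both $M_i(x)$ and $Q_iu$. The point $D^{-1/2}\sum_jv_j$ is feasible, and Assumption 1 holds.

At the output $a_D=0$, so $\sum_j(a_{j-1}-a_j)^2\ge D^{-2}$. Hence

$$
\sum_if_i(x)^2=\tfrac14\sum_j|I_j|(a_{j-1}-a_j)^2\ge\frac m{8D^2},
$$

and $\max_if_i(x)>1/(3D)\ge\epsilon$. ∎

## 6. Conclusions

For biaffine constraints with ellipsoidal uncertainty, the dimension-free randomized complexity of (1) is $\tilde\Theta(m+\sqrt m/\epsilon)$ evaluations. Up to logarithms, this improves the $m/\epsilon$ count of Postek and Shtern by a factor of $\min\{\sqrt m,1/\epsilon\}$. It improves the count from ball acceleration when $m$ exceeds $\epsilon^{-2/3}$, by a factor that grows to $\epsilon^{-2/3}$.

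For sets whose barrier parameter is comparable to their dimension, such as boxes, Theorem 1 is no better than reading the matrices. We have not shown that its dependence on $\nu$ is necessary. The biaffine assumption cannot simply be replaced by smoothness, since smooth convex constraints can require $\Omega(m\epsilon^{-1/3})$ evaluations even without uncertainty (Carmon et al. 2021, Table 1).

## Appendix. Proofs

**Proof of Proposition 1.** (i) By homogeneity and our normalization, $-\omega B_i(\lambda z,\lambda)\le\omega\nu_i\log\lambda\le\lambda$. Thus

$$
-r_i(\lambda z,\lambda)\le2\lambda-\lambda\log(m\lambda)\le e/m,
$$

and $r^*(0)\le3$.

Since $m\lambda_0\le1$, we have $\varphi(u_i^0)\le0$. Also $\omega\sum_iB_i(u_i^0)=\log(1/\lambda_0)=\ell-10$. Finally, $|g_i|\le3$ gives $|\langle u^0,p\rangle|\le3m\lambda_0\eta K=3$. These bounds give the second claim.

(ii) Fix $i$ and $z\in Z^i$. Let $v$ be $u^0$ with $(z,1)$ added to block $i$. By (B3), the barrier term does not increase. The last coordinate of $v_i$ lies in $[1,2]$, so $\varphi(v_i)\le2\log(2m)$. Therefore

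$$
6\ge\langle v,p\rangle-r(v)\ge\eta Kg_i(\bar x,z)-3-(\ell-10)-2\log(2m).
$$

It follows that $\eta Kg_i(\bar x,z)\le3\ell\le\epsilon\eta K$. ∎

**Proof of Lemma 1.** We drop the block index and write $h=(h_z,h_\lambda)$. If $\|h\|_u<1$, then $u\pm h\in U$ by (B1). Every point of $U$ has norm at most $\sqrt2$ times its last coordinate. Hence $|h_\lambda|\le\lambda$ and $2\|h\|\le\|u+h\|+\|u-h\|\le2\sqrt2\lambda$. By scaling, every $h$ satisfies

$$
|h_\lambda|\le\lambda\|h\|_u,\qquad\|h\|^2\le2\lambda^2\|h\|_u^2 .\tag{10}
$$

At a point $(\lambda z,\lambda)$ with $\|z\|\le1$,

$$
h^\top\nabla^2\varphi\,h=\frac{h_\lambda^2+\|h_z-h_\lambda z\|^2}\lambda\le\frac{3\|h\|^2}\lambda .
$$

Let $\|h\|_u\le1/2$. By (10), the last coordinate is at least $\lambda/2$ on the segment from $u$ to $u+h$. Using $1/\lambda\le1/(\lambda+\omega)+\omega/\lambda^2$ and (10), we obtain

$$
D_\varphi(u+h,u)\le\frac{3\|h\|^2}\lambda\le\frac{3\|h\|^2}{\lambda+\omega}+6\omega\|h\|_u^2 .
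$$

By (B1), $\omega D_B(u+h,u)\le\omega\|h\|_u^2$.

By strong convexity and $\|Q_i\|\le1$, adding $h$ to block $i$ changes the minimum in (3) by at least

$$
\langle h,p_i(u)\rangle+\min_y\big\{\eta\langle Q_ih,y\rangle+\tfrac12\|y\|^2\big\}\ge\langle h,p_i(u)\rangle-\tfrac m2\|h\|^2 .
$$

Combining the three bounds, $\Psi_k$ increases by at least $\langle G,h\rangle-7h^\top Hh$.

Put $t=\frac1{14}\sqrt{\min\{\rho,\omega\}}$. The step of SBN has $h^\top Hh=t^2$, so $\|h\|_u\le1/14$ and the new point is interior. It also has $\langle G,h\rangle=t\sqrt\rho\ge14t^2$. The increase is therefore at least $7t^2=\min\{\rho,\omega\}/28$. ∎

**Proof of Lemma 2.** By the definition of $G_i$,

$$
\Gamma(u)=\sum_i\sup_v\{\langle G_i,v-u_i\rangle-D_{r_i}(v,u_i)\}.
$$

Fix a block and drop its index. Put $y=H^{-1}G$ and $a=\kappa y$. Then

$$
G=\omega\nabla^2B(u)y+a,\qquad\rho=\omega\|y\|_u^2+\|a\|^2/\kappa .
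$$

Since $\rho\le\omega/4$ and $\kappa\le2\nu$, we have $\|y\|_u\le1/2$ and $\|a\|^2\le\kappa\rho\le1/2$. We bound the contributions of the two parts of $G$ separately.

By (B2), for every $v$,

$$
\omega\big[\langle\nabla^2B(u)y,v-u\rangle-D_B(v,u)\big]\le\omega\sup_{t\ge0}\big\{t\|y\|_u-t+\log(1+t)\big\}\le\omega\|y\|_u^2\le\rho .
$$

For the other part, write $u=(\lambda z,\lambda)$ and $v=(\lambda'z',\lambda')$. Direct calculation gives

$$
D_\varphi(v,u)=\lambda'\log(\lambda'/\lambda)-\lambda'+\lambda+\tfrac12\lambda'\|z'-z\|^2 .
$$

Let $b=\langle a,(z,1)\rangle$ and $t=b+\frac12\|a_z\|^2$. Maximizing first over unrestricted $z'$ and then over $\lambda'>0$ yields

$$
\langle a,v-u\rangle-D_\varphi(v,u)\le\lambda(e^t-1-b).
$$

We have $|t|\le\sqrt2\|a\|+\frac12\|a\|^2\le\frac{5\sqrt2}4\|a\|\le\frac54$. In this range $e^t\le1+t+t^2$. Thus

$$
\lambda(e^t-1-b)\le\lambda\big(t^2+\tfrac12\|a\|^2\big)\le4\lambda\|a\|^2\le4\lambda\kappa\rho\le4(m\lambda+1)\rho .
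$$

Adding the two contributions and summing over the blocks proves the lemma. ∎

**Proof of Lemma 5.** Let $\mathcal F_t$ be generated by the first $t$ products, and keep it constant after the procedure stops. Given $\mathcal F_t$, the matrix $O_j$ is known on a subspace $E_j(t)$. This subspace is spanned by the inputs of the products with $O_j$ and the outputs of the products with $O_j^\top$.

By invariance of Haar measure and induction on $t$, the matrices are conditionally independent given $\mathcal F_t$. Each $O_j$ restricts to a uniformly distributed isometry from $E_j(t)^\perp$ onto $(O_jE_j(t))^\perp$.

Let $\xi_j$ be the supremum of $\mathbb E[\langle y,v_j\rangle^2\mathbf 1\{t<\tau_j\}]$ over $0\le t\le J$ and all $\mathcal F_t$-measurable $y$ with $\|y\|\le1$. Then $\xi_0=0$. Fix $j\ge1$, $t$ and $y$, and let $\Pi$ be the projection onto $E_j(t)$. Decompose

$$
v_j=O_j\Pi v_{j-1}+O_j(I-\Pi)v_{j-1}.
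$$

Given $\mathcal F_t$ and $O_1,\dots,O_{j-1}$, the second term is uniform on a centered sphere of radius at most one, in a subspace of dimension at least $d-J$. Its inner product with $y$ has second moment at most $1/(d-J)$.

For the first term, apply Gram–Schmidt in time order. This gives vectors $b_1,\dots,b_t$ whose nonzero members form an orthonormal basis of $E_j(t)$. Each $b_l$ is $\mathcal F_l$-measurable, and is zero unless product $l$ involves $O_j$. On the event $\{t<\tau_j\}$, every such product has $l<\tau_{j-1}$. Hence

$$
\mathbb E\big[\|\Pi v_{j-1}\|^2\mathbf 1\{t<\tau_j\}\big]\le\sum_{l\le t}\mathbb E\big[\langle b_l,v_{j-1}\rangle^2\mathbf 1\{l<\tau_{j-1}\}\big]\le J\xi_{j-1}.
$$

It follows that $\xi_j\le2J\xi_{j-1}+2/(d-J)$. Iterating up to $j=k$, and taking $t=J$ and $y=\hat y$, proves the lemma. ∎

## References

Ben-Eliezer O, Jayaram R, Woodruff DP, Yogev E (2020) A framework for adversarially robust streaming algorithms. *PODS*.

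Ben-Tal A, El Ghaoui L, Nemirovski A (2009) *Robust Optimization*. Princeton University Press.

Ben-Tal A, Hazan E, Koren T, Mannor S (2015) Oracle-based robust optimization via online learning. *Operations Research* 63(3).

Bubeck S, Cohen MB, Li Y (2018) Sparsity, variance and curvature in multi-armed bandits. *ALT*.

Carmon Y, Jambulapati A, Jin Y, Sidford A (2021) Thinking inside the ball: Near-optimal minimization of the maximal loss. arXiv:2105.01778.

Carmon Y, Jambulapati A, Jin Y, Sidford A (2024) A whole new ball game: A primal accelerated method for matrix games and minimizing the maximum of smooth functions. *SODA*.

Eckstein J (1993) Nonlinear proximal point algorithms using Bregman functions, with applications to convex programming. *Mathematics of Operations Research* 18(1).

Eldar YC, Needell D (2011) Acceleration of randomized Kaczmarz method via the Johnson–Lindenstrauss lemma. *Numerical Algorithms* 58.

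Ho-Nguyen N, Kılınç-Karzan F (2018) Online first-order framework for robust convex optimization. *Operations Research* 66(6).

Hoda S, Gilpin A, Peña J, Sandholm T (2010) Smoothing techniques for computing Nash equilibria of sequential games. *Mathematics of Operations Research* 35(2).

Mutapcic A, Boyd S (2009) Cutting-set methods for robust convex optimization with pessimizing oracles. *Optimization Methods & Software* 24(3).

Nesterov Y (2004) *Introductory Lectures on Convex Optimization*. Kluwer.

Nesterov Y (2005) Smooth minimization of non-smooth functions. *Mathematical Programming* 103.

Nesterov Y, Nemirovskii A (1994) *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM.

Podlipnova I, Dorofeev I, Dorn Y, Nguyen NT, Fomin I, Gasnikov A (2026) Optimal oracle complexity of saddle-point problems with nonlinear coupling. arXiv:2612.50851.

Postek K, Shtern S (2021) First-order algorithms for robust optimization problems via convex-concave saddle-point Lagrangian reformulation. arXiv:2101.02669.

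Shalev-Shwartz S, Zhang T (2013) Stochastic dual coordinate ascent methods for regularized loss minimization. *Journal of Machine Learning Research* 14.

Thilakasiri D, Boob D (2026) First-order methods for variational inequality problems with semi-infinite constraints. arXiv:2610.33329.

van den Brand J, Lee YT, Sidford A, Song Z (2020) Solving tall dense linear programs in nearly linear time. *STOC*.

Woodworth B, Srebro N (2016) Tight complexity bounds for optimizing composite objectives. *NeurIPS*.

Yao Y, Lin Q, Yang T (2023) Deterministic and stochastic accelerated gradient method for convex semi-infinite optimization. arXiv:2310.10993.
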